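\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Clustering Guarantee\\ for Riemannian Multi-Manifold Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wang, Slavakis and Lerman that their algorithm TGCT separates two possibly intersecting geodesic submanifolds of a Riemannian manifold. The proof uses one property of the sample: balls contain the expected number of points, up to constant factors. No covariance matrix is computed or compared with its expectation, and one argument covers both noisy and noiseless data. The original statement needs one correction. The constant in its noise bound is said to depend only on the geometry, and two examples show that it must also depend on two thresholds of the algorithm. The theorem is proved with this dependence made explicit.
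\end{abstract}

\section{Introduction}

When a dataset lies near several low-dimensional submanifolds that cross one another, proximity does not tell which points belong together. Local principal component analysis (PCA) adds two pieces of information at each point, a dimension and a set of tangent directions. \citet{WSL14,WSL15} used both in an algorithm for data in a Riemannian manifold, called Theoretical Geodesic Clustering with Tangent information (TGCT). Their main theorem says that TGCT separates two geodesic submanifolds, apart from a small fraction of points near the intersection. Our aim is to prove this theorem by elementary means.

\paragraph{Related Work.}
The proof in \citet[Section~5 and Appendix~D]{WSL14} builds on the Euclidean analysis of \citet{ALZ}. It compares each local covariance matrix with its expectation, and moves the expectation to a chart centered on the intersection by an almost orthogonal transition map. It then replaces the measure and the domain by Euclidean ones and applies covariance estimates for a union of two subspaces. These estimates, the concentration bound and the connectivity argument are quoted from \citet{ALZ}. The noisy case is only sketched. We know of no other proof. Later guarantees for intersecting manifolds \citep{GHL,CLN,CL} concern other graphs, built from data in Euclidean space.

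Several of our ideas come from earlier work. The set of points to be clustered and the roles of the dimension and angle tests are those of \citet{WSL14}. That paper and \citet{ALZ} also observe that if the estimated dimension at a point is correct, then the other submanifold cuts only a small cap from its neighborhood. The comparison of two planes that both fit a regular measure in mean square is standard in quantitative rectifiability \citep{DS}. Avoiding very short edges is the idea behind the annular graphs of \citet{GHL} and \citet{CLN}.

\paragraph{Contributions.}
We replace the chain of covariance approximations by one-sided inequalities. A variance is a sum of squares over pairs of points, so discarding pairs bounds it from below. It is therefore enough to count points in balls. The analysis at a point takes place in one tangent space, and the other submanifold enters only through distances, so there are no transition maps to estimate. Besides textbook linear algebra and Riemannian geometry, we use only Chernoff's bound for a binomial variable.

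For noiseless data we obtain the original theorem under weaker hypotheses. For noisy data its condition $\tau<C_5r$ cannot suffice if $C_5$ depends only on the geometry (Appendix~\ref{app}). We prove the theorem with $C_5$ a geometric constant times $\min(\sqrt\eta,\sigma_a)$, where $\eta$ and $\sigma_a$ are the eigenvalue and angle thresholds.

\section{Theoretical Preliminaries}

\subsection{The Multi-Geodesic Model}

Let $(M,g)$ be a connected $D$-dimensional Riemannian manifold, with distance $\dist$ and open balls $B(x,s)$. A submanifold $S$ is \emph{geodesic} if any two of its points are joined by a shortest geodesic of $M$ that stays in $S$. Let $S_1\ne S_2$ be smooth compact geodesic submanifolds of dimension $d\ge1$. They have no boundary, so that, as in \citet{WSL14}, $S_k=\exp_p(T_pS_k)$ for every $p\in S_k$.

For a noise level $\tau\ge0$, put $S_k^\tau=\{x:\dist(x,S_k)\le\tau\}$. Let $\mu$ be the uniform probability measure on $S_1^\tau\cup S_2^\tau$, taken with respect to $d$-dimensional volume if $\tau=0$. The dataset $X$ consists of $N$ independent samples from $\mu$, and $X_k=X\cap S_k^\tau$.

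We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ with $C$ depending only on $(M,S_1,S_2)$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Basic Geometric Facts}

There is $R\in(0,1)$ such that the following statements hold for $k=1,2$ and all $p\in S_k$.

\begin{itemize}
\item[(G1)] The map $\log_p=\exp_p^{-1}$ sends $B(p,3R)$ onto the ball of radius $3R$ in $T_pM$. On these balls it and its inverse are $1.1$-Lipschitz, and $S_k$ corresponds to $T_pS_k$. Consequently,
\[
0.9\dist(y,S_k)\le\dist(\log_py,T_pS_k)\le1.1\dist(y,S_k)\qquad\text{for }y\in B(p,R).
\]
\item[(G2)] If $x,y\in B(p,R)$ and $T_xM$ is identified with $T_pM$ by parallel transport along the shortest geodesic, then $|\log_xy-\log_py|\lesssim\dist(x,p)$.
\item[(G3)] If $p$ is a nearest point of $S_k$ to $x\in B(p,R)$, and $q\in S_k\cap B(p,R)$, then
\[
\tfrac12\dist(p,q)^2\le\dist(x,q)^2-\dist(x,p)^2\le2\dist(p,q)^2 .
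\]
\item[(G4)] Let $\tau\le R/2$ and $\tau\le s\le R$. Then $\mu(B(p,s)\cap S_k^\tau)\gtrsim s^d$, and $\mu(B(x,s))\lesssim s^d$ for all $x\in M$.
\end{itemize}

These facts are standard \citep[see][]{doCarmo}, and compactness makes them uniform in $p$. Fact (G1) holds because the differential of $\exp_p$ at $0$ is the identity and $S_k$ is geodesic. In (G2) the difference is smooth in $(p,x,y)$ and vanishes at $x=p$. For (G3), the Hessian of $\dist(x,\cdot)^2$ equals $2g$ at $x$, so it lies between $g$ and $4g$ nearby. Integrate it along the geodesic from $p$ to $q$; this geodesic lies in $S_k$, so the first derivative vanishes at $p$. For (G4) with $\tau>0$, fact (G1) shows that $B(p,s)\cap S_k^\tau$ has volume $\asymp s^d\tau^{D-d}$, and hence that $S_k^\tau$ has volume $\asymp\tau^{D-d}$. If $\tau=0$, omit the factor $\tau^{D-d}$. The bound for arbitrary $x$ follows, since a ball of radius $s$ that meets $S_k^\tau$ lies in a ball of radius $3s$ centered on $S_k$.

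At $z\in S_1\cap S_2$ the subspaces $T_zS_1$ and $T_zS_2$ differ, because their images under $\exp_z$ do. By (G1), each component of $S_1\cap S_2$ is thus a manifold of dimension less than $d$. We let $m=\dim(S_1\cap S_2)$ be the largest of these dimensions, with $m=-\infty$ if the intersection is empty.

\section{The TGCT Algorithm and Its Guarantee}

\subsection{The Algorithm}\label{sec:alg}

TGCT has positive parameters $r,\eta,\sigma_d,\sigma_a$. For $x\in X$, let $\bC_x$ be the sample covariance of the vectors $\log_xy$, $y\in X\cap B(x,r)$. The estimated tangent space $\hat T_x\subset T_xM$ is spanned by the eigenvectors of $\bC_x$ with eigenvalue greater than $\eta\|\bC_x\|$. Let $\theta_{xy}\in[0,\pi/2]$ be the angle between $\log_xy$ and $\hat T_x$. Define a graph $G$ on $X$ by joining distinct points $x$ and $y$ when
\[
\dist(x,y)<\sigma_d,\qquad\dim\hat T_x=\dim\hat T_y,\qquad\theta_{xy}+\theta_{yx}<\sigma_a .
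\]
The last step of TGCT is spectral clustering with the adjacency matrix $\bW$ of $G$.

The points that will be clustered correctly are those of $X^*=X_1^*\cup X_2^*$, where
\[
X_1^*=\{x\in X_1:B(x,r)\cap X_2=\emptyset\},\qquad X_2^*=\{x\in X_2:B(x,r)\cap X_1=\emptyset\}.
\]
As in \citet[Section~5]{WSL14}, the statement that \emph{TGCT can cluster $X^*$ correctly} means that
\begin{itemize}
\item[(i)] each of $X_1^*$ and $X_2^*$ induces a connected subgraph of $G$, and
\item[(ii)] no path in $G$ joins $X_1^*$ to $X_2^*$.
\end{itemize}
Once the other points are set aside, spectral clustering \citep{NJW} then returns $X_1^*$ and $X_2^*$. Indeed, for a graph with two components and degree matrix $\Delta$, the top eigenspace of $\Delta^{-1/2}\bW\Delta^{-1/2}$ is spanned by the two indicator vectors multiplied by $\Delta^{1/2}$. The normalized spectral embedding therefore sends the components to two distinct points.

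\subsection{The Guarantee}

\begin{theorem}\label{thm}
There are $\eps\in(0,1)$ and $C>0$, depending only on $(M,S_1,S_2)$, with the following property. Suppose that
\begin{gather}
\eta\le\eps,\qquad\sigma_d\le\eps,\qquad r\le\eps\sigma_d,\qquad\sigma_a+\eta^{\frac d{d+2}}\le0.6\,\frac r{\sigma_d},\label{eq:hyp}\\
\tau\le\eps r\min(\sqrt\eta,\sigma_a).\label{eq:noise}
\end{gather}
Then $\mathbb E(\#X^*/N)\ge1-Cr^{d-m}$, and with probability at least $1-CN\exp(-Nr^d\eta^2/C)$, TGCT can cluster $X^*$ correctly. On the same event, the components of $G$ containing $X_1^*$ and $X_2^*$ are its two largest.
\end{theorem}

By the last assertion, one need not know $X^*$: it suffices to set aside the smaller components of $G$. Theorem~1 of \citet{WSL14} is the following special case.

\begin{corollary}\label{cor}
Put $C_0=C_0'=C_6=C$, $C_1=1/\eps$, $C_2=\eps^{-2/(d+2)}$, $C_3=1$, $C_4=\eps^{-2}$ and $C_5=\eps\min(\sqrt\eta,\sigma_a)$. Suppose that
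\begin{equation}\label{eq:orig}
\begin{gathered}
\eta<C_2^{-\frac{d+2}2},\qquad\sigma_d<C_4^{-\frac12},\qquad\tau<C_5r,\qquad r<\min(\eta,\sigma_d,\sigma_a)/C_1,\\
\sigma_a<\min\Big(\arcsin\Big(\frac r{2\sigma_d}\sqrt{1-C_2\eta^{2/(d+2)}}\Big)-C_3\eta^{\frac d{d+2}}-C_3r,\ \frac\pi6\Big).
\end{gathered}
\end{equation}
Then TGCT can cluster $X^*$ correctly with probability at least $1-C_0N\exp(-Nr^{d+2}/C_0')$, and $\mathbb E(\#X^*/N)\ge1-C_6(r+\tau)^{d-m}$.
\end{corollary}

\begin{proof}
Since $\arcsin t\le1.2\,t$ on $[0,1/2]$, the conditions \eqref{eq:orig} imply \eqref{eq:hyp} and \eqref{eq:noise}. They also give $\eta>r$, so $r^d\eta^2>r^{d+2}$.
\end{proof}

The only departure from the original statement is that $C_5$ depends on $\eta$ and $\sigma_a$. \citet{WSL14} list $C_5$ among the geometric constants, and their Section~5.8 leaves it undetermined. Appendix~\ref{app} shows that the statement is false if either dependence is removed. The constant $C_5$ plays no role when $\tau=0$, and for fixed thresholds the admissible noise is still a fixed multiple of $r$.

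\section{Proof of Theorem~\ref{thm}}

Consider a point $x\in X_1$ whose estimated dimension is $d$. Its neighbors are close to a $d$-plane in mean square. A fixed proportion of them are spread along $S_1$, so this plane nearly agrees with $S_1$, and the neighbors are close to $S_1$ in mean square. Hence $S_2$ can only graze $B(x,r)$. This has two consequences: $x$ is at distance almost $r$ or more from $S_2$, and $\hat T_x$ is accurate. Together they make every edge between the two clusters fail the angle test.

Sections~\ref{sec:inter} and~\ref{sec:count} prepare the geometry and the sample. Section~\ref{sec:pca} carries out the argument above, and Sections~\ref{sec:conn}--\ref{sec:end} deduce the theorem.

Implied constants never depend on $\eps$, which is taken small enough for the finitely many comparisons below. We put
\[
\rho=\eta^{1/(d+4)} .
\]
Thus $\rho$, $r$ and $\sigma_d$ are small when $\eps$ is, and \eqref{eq:noise} gives $\tau\le\eps\sqrt\eta\,r\le\eps\rho^2r$.

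\subsection{Geometry near the Intersection}\label{sec:inter}

\begin{lemma}\label{lem:inter}
There is $\kappa\in(0,R/2)$ such that the following hold for $0<s\le\kappa$, and also with $S_1$ and $S_2$ exchanged.
\begin{itemize}
\item[(a)] For every $p\in S_1$ there is $q\in S_1\cap B(p,s)$ with $\dist(q,S_2)\ge\kappa s$.
\item[(b)] The set $\{p\in S_1:\dist(p,S_2)\le s\}$ can be covered by $O(s^{-m})$ balls of radius $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Cover $S_1\cap S_2$ by finitely many balls $B(z,R/2)$ with $z\in S_1\cap S_2$. By compactness, if $\kappa$ is small, the points of $S_1$ outside these balls are farther than $\kappa$ from $S_2$. They satisfy (a) with $q=p$ and do not occur in (b).

In one of the balls, use the chart $\log_z$ and (G1), and put $L_k=T_zS_k$. Fix a unit vector $e\in L_1\setminus L_2$. One of the two points $\log_zp\pm se/2$ is at distance at least $s\dist(e,L_2)/2$ from $L_2$. Its image under $\exp_z$ satisfies (a) if $\kappa$ is small. For (b), the seminorms $\dist(\cdot,L_2)$ and $\dist(\cdot,L_1\cap L_2)$ on $L_1$ have the same kernel and are therefore equivalent. So in the chart, the set in (b) lies within $O(s)$ of a bounded part of $L_1\cap L_2$, a subspace of dimension at most $m$.
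\end{proof}

\subsection{Counting Points in Balls}\label{sec:count}

\begin{lemma}\label{lem:count}
With probability at least $1-CN\exp(-Nr^d\eta^2/C)$, for all $s\in[\rho^2r,R/2]$,
\begin{equation}\label{eq:count}
\#(X_k\cap B(p,s))\gtrsim Ns^d\quad(p\in S_k,\ k=1,2),\qquad\#(X\cap B(x,s))\lesssim Ns^d\quad(x\in M).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\rho^2r$. Choose a maximal $t/8$-separated subset of $S_k$ and partition $S_k^\tau$ into its Voronoi cells. Since $\tau\le\eps t$, each cell has diameter less than $t/2$. The cell of $p$ contains $B(p,t/16)\cap S_k^\tau$, so it has measure $\gtrsim t^d$ by (G4). In particular there are $O(t^{-d})$ cells.

By Chernoff's bound, a cell $E$ contains between $N\mu(E)/2$ and $2N\mu(E)$ data points, except with probability at most $2e^{-N\mu(E)/8}$. Suppose that this holds for all cells. The cells meeting $B(p,s/2)$ lie in $B(p,s)$, and those meeting $B(x,s)$ lie in $B(x,2s)$. So (G4) gives \eqref{eq:count}.

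The probability of failure is at most $Ct^{-d}\exp(-Nt^d/C)$, and $t^d\ge r^d\eta^2$. We may assume $t^{-d}\le N$, since otherwise the lemma is vacuous for $C\ge2$.
\end{proof}

From now on we assume \eqref{eq:count}. Nothing else about the sample is used.

\subsection{The Estimated Tangent Subspace}\label{sec:pca}

Fix $x\in X_1$ and a nearest point $p\in S_1$; the case $x\in X_2$ is symmetric. Identify $T_xM$ with $T_pM$ as in (G2). Let $P$ and $\hat P$ be the orthogonal projections onto $T=T_pS_1$ and $\hat T_x$. Put $Q=I-P$, $\hat Q=I-\hat P$ and $v_y=\log_xy$. By (G1) and (G2), for $y\in B(p,R)$,
\begin{equation}\label{eq:height}
0.9\dist(y,S_1)-O(\tau)\le|Qv_y|\le1.1\dist(y,S_1)+O(\tau).
\end{equation}
In particular $|Qv_y|\lesssim\tau$ if also $y\in X_1$. Since $\sin\theta_{xy}=|\hat Qv_y|/|v_y|$, we have
\begin{equation}\label{eq:angle}
\Big|\sin\theta_{xy}-\frac{|Qv_y|}{\dist(x,y)}\Big|\le\|P-\hat P\| .
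\end{equation}
Recall also that if $\dim\hat T_x=d$, then $\|P-\hat P\|=\|Q\hat P\|=\|P\hat Q\|$, each being the sine of the largest principal angle between $T$ and $\hat T_x$ \citep{SS}.

\begin{proposition}\label{prop}
Let $x\in X_1$.
\begin{itemize}
\item[(a)] If $x\in X_1^*$, then $\dim\hat T_x=d$ and $\|P-\hat P\|\lesssim\tau/r$.
\item[(b)] If $\dim\hat T_x=d$, then $\dist(x,S_2)\ge0.9\,r$ and $\|P-\hat P\|\le\eta^{d/(d+2)}+O(\tau/r)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Y=X\cap B(x,r)$ and $n=\#Y$. By \eqref{eq:count}, $n\asymp\#(Y\cap X_1)\asymp Nr^d$. The space $\hat T_x$ does not depend on how $\bC_x$ is normalized, and we divide by $n$. Then the eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of $\bC_x$ are at most $r^2$, and
\begin{equation}\label{eq:pairs}
\langle\bC_xw,w\rangle=\frac1{2n^2}\sum_{y,z\in Y}\langle w,v_y-v_z\rangle^2 .
\end{equation}

\medskip\noindent\textbf{Part I: Directions along $S_1$ have large variance.}
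We claim that every unit vector $w$ satisfies
\begin{equation}\label{eq:spread}
r|Pw|\lesssim\langle\bC_xw,w\rangle^{1/2}+\tau .
\end{equation}
Write $Pw=|Pw|u$ with $u$ a unit vector of $T$. The two balls of radius $r/10$ centered at $\exp_p(\pm ru/2)\in S_1$ lie in $B(x,r)$, and each contains $\gtrsim n$ points of $X_1$. Let $y$ and $z$ be such points from the first and second ball. Then $|v_y-v_z-ru|\le r/2$ by (G1) and (G2), and $|Q(v_y-v_z)|\lesssim\tau$. Hence $\langle w,v_y-v_z\rangle\ge r|Pw|/2-O(\tau)$. Keeping only these pairs in \eqref{eq:pairs} proves \eqref{eq:spread}.

Applying \eqref{eq:spread} to $w\in T$ gives $\lambda_d\gtrsim r^2$. So $\lambda_d>\eta\lambda_1$, that is, $\dim\hat T_x\ge d$.

\medskip\noindent\textbf{Part II: Proof of (a).}
Whenever $\dim\hat T_x=d$, a unit vector $w\in\hat T_x$ equals $\bC_xu$ for some $u$ with $|u|\le1/\lambda_d\lesssim r^{-2}$. Thus $w=\frac1n\sum_{y\in Y}\langle v_y-\bar v,u\rangle v_y$, where $\bar v$ is the mean of the $v_y$. Applying $Q$, we find that
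\begin{equation}\label{eq:tilt}
\|P-\hat P\|=\|Q\hat P\|\lesssim\frac1{nr}\sum_{y\in Y}|Qv_y| .
\end{equation}
If $x\in X_1^*$, then $|Qv_y|\lesssim\tau$ for all $y\in Y$. The min-max principle gives $\lambda_{d+1}\lesssim\tau^2\le\eps^2\eta r^2$, so $\lambda_{d+1}\le\eta\lambda_1$. Hence $\dim\hat T_x=d$, and \eqref{eq:tilt} proves (a).

\medskip\noindent\textbf{Part III: The neighbors are close to $S_1$ in mean square.}
For the rest of the proof assume only that $\dim\hat T_x=d$, so that $\lambda_{d+1}\le\eta r^2$. Applying \eqref{eq:spread} to $w\perp\hat T_x$ gives $\|P-\hat P\|=\|P\hat Q\|\lesssim\sqrt\eta$. For $y\in Y$ and $z\in Y\cap X_1$ it follows that
\[
|Qv_y|\le|Qv_z|+|\hat Q(v_y-v_z)|+2r\|P-\hat P\|\le|\hat Q(v_y-v_z)|+O(\sqrt\eta\,r).
\]
Square this and average over these $\gtrsim n^2$ pairs. By \eqref{eq:pairs}, the sum of $|\hat Q(v_y-v_z)|^2$ over all pairs in $Y$ is $2n^2\tr(\hat Q\bC_x)\le2n^2D\eta r^2$. Therefore
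\begin{equation}\label{eq:flat}
\frac1n\sum_{y\in Y}|Qv_y|^2\lesssim\eta r^2=\rho^{d+4}r^2 .
\end{equation}

\medskip\noindent\textbf{Part IV: Proof of (b).}
Let $h=\dist(x,S_2)$ be attained at $p_2\in S_2$. For $y\in X_2$, let $y'$ denote a nearest point of $S_2$ to $y$. We claim that
\begin{equation}\label{eq:graze}
h^2>(1-9\rho^2)r^2 .
\end{equation}
Suppose not. By Lemma~\ref{lem:inter}(a) there is $q\in S_2\cap B(p_2,\rho r)$ with $\dist(q,S_1)\ge\kappa\rho r$. By \eqref{eq:count}, the ball $B(q,\kappa\rho r/2)$ contains $\gtrsim\rho^dn$ points $y\in X_2$. Each of them has $\dist(p_2,y')\le2\rho r$, so (G3) gives
\[
\dist(x,y)\le(h^2+8\rho^2r^2)^{1/2}+\tau\le(1-\rho^2/2)r+\tau<r .
\]
These points thus belong to $Y$. They are at distance at least $\kappa\rho r/2$ from $S_1$, so $|Qv_y|\gtrsim\rho r$ by \eqref{eq:height}. Now \eqref{eq:flat} gives $\rho^{d+2}\lesssim\rho^{d+4}$, which is false for small $\rho$. This proves \eqref{eq:graze}, and in particular $h\ge0.9\,r$.

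If $y\in Y\setminus X_1$, then $h\le\dist(x,y')<r+\tau$. By (G3) and \eqref{eq:graze},
\[
\dist(p_2,y')^2\le2\big((r+\tau)^2-h^2\big)\le24\rho^2r^2 .
\]
So $Y\setminus X_1\subset B(p_2,6\rho r)$, and this set has $O(\rho^dn)$ points by \eqref{eq:count}. In \eqref{eq:tilt}, bound each term with $y\in X_1$ by $O(\tau)$, and bound the sum of the others by the Cauchy--Schwarz inequality and \eqref{eq:flat}. The result is
\[
\|P-\hat P\|\lesssim\frac\tau r+(\rho^d\rho^{d+4})^{1/2}=\frac\tau r+\eta^{\frac{d+2}{d+4}} .
\]
Since $\frac{d+2}{d+4}>\frac d{d+2}$ and $\eta\le\eps$, this proves (b).
\end{proof}

\subsection{Connectedness of $X_1^*$ and of $X_2^*$}\label{sec:conn}

By symmetry we treat $X_1^*$. Suppose $x,y\in X_1^*$ and $r\le\dist(x,y)<\sigma_d$. By \eqref{eq:height}, \eqref{eq:angle} and Proposition~\ref{prop}(a), $\theta_{xy}+\theta_{yx}\lesssim\tau/r\le\eps\sigma_a$. So $x$ and $y$ are adjacent in $G$.

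Put $\ell=4r/\kappa$, so that $r\le\ell$ and $9\ell<\sigma_d$. Every $p\in S_1$ is within $\ell$ of a point of $X_1^*$. Indeed, Lemma~\ref{lem:inter}(a) gives $q\in S_1\cap B(p,3r/\kappa)$ with $\dist(q,S_2)\ge3r$. By \eqref{eq:count}, $B(q,r)$ contains a point of $X_1$. This point is farther than $2r$ from $S_2$, so it lies in $X_1^*$.

Any two points $x,y\in X_1^*$ with $\dist(x,y)\le3\ell$ have a common neighbor in $X_1^*$. To see this, note that $S_1$ is connected and $\ell$ is small, so some $p\in S_1$ has $\dist(x,p)=5\ell$. A point of $X_1^*$ within $\ell$ of $p$ is at distance between $\ell$ and $9\ell$ from both $x$ and $y$, and so is adjacent to both.

Finally, let $x,y\in X_1^*$ be arbitrary. Join their nearest points on $S_1$ by a chain of points of $S_1$ with steps at most $\ell$. Replace the ends of the chain by $x$ and $y$, and every other point by a point of $X_1^*$ within $\ell$ of it. The new steps are at most $3\ell$, which proves (i).

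\subsection{Disconnectedness Between $X_1^*$ and $X_2^*$}

The estimated dimension is constant along any path in $G$, and it equals $d$ on $X^*$. A path from $X_1^*$ to $X_2^*$ would therefore contain an edge between some $x\in X_1$ and $y\in X_2$, both of estimated dimension $d$. Proposition~\ref{prop}(b) at $y$ gives $\dist(y,S_1)\ge0.9\,r$. In the tangent space at $x$ we thus have $|Qv_y|\ge0.8\,r$, by \eqref{eq:height}. Now \eqref{eq:angle}, Proposition~\ref{prop}(b) at $x$, \eqref{eq:hyp} and \eqref{eq:noise} yield
\[
\theta_{xy}\ge\sin\theta_{xy}\ge0.8\,\frac r{\sigma_d}-\eta^{\frac d{d+2}}-O(\tau/r)\ge\Big(\frac43-O(\eps)\Big)\sigma_a\ge\sigma_a .
\]
So $x$ and $y$ are not adjacent. This contradiction proves (ii).

\subsection{Conclusion of Theorem~\ref{thm}}\label{sec:end}

If $x\in X_1\setminus X_1^*$, then its nearest point on $S_1$ is within $r+2\tau\le2r$ of $S_2$. The same holds with the indices exchanged. By Lemma~\ref{lem:inter}(b), there is a union $U$ of $O(r^{-m})$ balls of radius $3r$ that contains $X_1\setminus X_1^*$ and $X_2\setminus X_2^*$ for every sample. By (G4),
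\[
1-\mathbb E(\#X^*/N)\le\mu(U)\lesssim r^{d-m}.
\]
When \eqref{eq:count} holds, we also have $\#(X\cap U)\lesssim Nr^{d-m}\le\eps N$ and $\#X_k\gtrsim N$. So each $X_k^*$ has more points than $X\cap U$, while every component of $G$ that misses $X^*$ lies in $X\cap U$. This completes the proof.\qed

\section{Conclusions}

The guarantee for TGCT follows from the counting bounds \eqref{eq:count} and the identity \eqref{eq:pairs}, with or without noise. The distribution $\mu$ entered only through (G4). The theorem therefore holds, by the same proof, for any density with respect to $\mu$ that is bounded above and away from zero, with constants depending on these bounds.

\appendix

\section{The Noise Constant Must Depend on Both Thresholds}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm}. Let $M=(\mathbb R/\mathbb Z)^{12}$ be the flat torus and let $S_1,S_2$ be its first two coordinate circles, so that $d=1$ and $m=0$. Let $C_0,C_0',C_1,\dots,C_4$ be arbitrary positive constants, and put
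\[
A=2\max(C_1,1/\eps),\qquad\sigma_d=Ar,\qquad\tau=cr,\qquad N=\lceil r^{-4}\rceil,\qquad r\to0 .
\]
Here $c\in(0,1/2)$ is fixed and may be arbitrarily small. Implied constants may now depend on $A$ and $c$. The probability bound in Corollary~\ref{cor} tends to $1$.

In each example one threshold is fixed before $c$ is chosen. If $C_5$ depended only on the geometry and on that threshold, we could take $c<C_5$. All of \eqref{eq:orig} would then hold for small $r$, and yet the conclusion fails with probability tending to $1$.

\subsection{Dependence on $\eta$}

Take $\sigma_a=1/(4A)$ and $\eta=Ar$. The upper bound on $\sigma_a$ in \eqref{eq:orig} tends to $\arcsin(1/(2A))>\sigma_a$, as required.

Divide $M$ into equal cubes of diameter between $\tau/8$ and $\tau/4$. Only $O(1/r)$ cubes meet the support of $\mu$. Each has measure $O(r)$, and those inside the support have measure $\asymp r$. By Chernoff's bound, with probability tending to $1$, every cube contains $O(Nr)$ data points and every cube inside the support contains $\gtrsim Nr$.

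Let $x\in X$, let $p$ be a nearest point of $S_1\cup S_2$, and let $w$ be any unit vector. The cubes containing $p\pm\tau w/2$ lie in $B(p,\tau)$, and hence in the support and in $B(x,r)$. Keeping the pairs from these two cubes in \eqref{eq:pairs} gives $\langle\bC_xw,w\rangle\gtrsim r^2$. For small $r$ this exceeds $\eta\|\bC_x\|$. So $\hat T_x=T_xM$ for every $x$, all angles vanish, and $G$ joins all pairs at distance less than $\sigma_d$. Each point of the connected set $S_1\cup S_2$ is within $\tau$ of $X$, and conversely. Since $\sigma_d>3\tau$, the graph $G$ is connected, and (ii) fails.

\subsection{Dependence on $\sigma_a$}

Take $\sigma_a=Ar$. Fix $\eta<\min(\eps,C_2^{-3/2})$ so small that
\[
C_3\eta^{1/3}<\arcsin\Big(\frac1{2A}\sqrt{1-C_2\eta^{2/3}}\Big).
\]
Then the upper bound on $\sigma_a$ in \eqref{eq:orig} holds for small $r$. Let $c\le\eps\sqrt\eta$. The proofs of Lemma~\ref{lem:count} and Proposition~\ref{prop} and the count in Section~\ref{sec:end} do not involve $\sigma_a$, so they apply here. With probability tending to $1$, all but $O(rN)$ points thus have estimated dimension $1$.

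Suppose such a point $x$ has two neighbors $y\ne z$ in $G$. The lines $xy$ and $xz$ make an angle less than $2\sigma_a$. So $y,z\in B(x,Ar)$, and $z$ is within $O(r^2)$ of the line $xy$ in this ball. The density of $\mu$ is $O(r^{-11})$. Given $x$, the condition on $y$ therefore has probability $O(r)$. Given $x$ and $y$, the condition on $z$ has probability $O(r\cdot r^{22}\cdot r^{-11})=O(r^{12})$. The expected number of such triples is $O(N^3r^{13})=O(r)$.

Hence, with probability tending to $1$, every point of estimated dimension $1$ has at most one neighbor. All but $O(rN)$ points then lie in components with at most two vertices. Property (i) fails, and it would fail for any choice of $X_1^*$ and $X_2^*$ covering a fixed positive fraction of the data.

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2017)]{ALZ}
E.~Arias-Castro, G.~Lerman and T.~Zhang.
Spectral clustering based on local PCA.
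\emph{Journal of Machine Learning Research}, 18:1--57, 2017. arXiv:1301.2007.

\bibitem[Chen and Li(2026)]{CL}
H.~Chen and C.~Li.
Minimax rates and improved spectral convergence for multi-manifold clustering.
arXiv:2610.15892, 2026.

\bibitem[Chen et~al.(2025)]{CLN}
H.~Chen, A.~Little and A.~Narayan.
Robust multi-manifold clustering via simplex paths.
arXiv:2507.10710, 2025.

\bibitem[David and Semmes(1991)]{DS}
G.~David and S.~Semmes.
\emph{Singular Integrals and Rectifiable Sets in $\mathbb R^n$}.
Ast\'erisque 193, 1991.

\bibitem[do~Carmo(1992)]{doCarmo}
M.~P. do~Carmo.
\emph{Riemannian Geometry}.
Birkh\"auser, 1992.

\bibitem[Garc\'{\i}a~Trillos et~al.(2023)]{GHL}
N.~Garc\'{\i}a~Trillos, P.~He and C.~Li.
Large sample spectral analysis of graph-based multi-manifold clustering.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2107.13610.

\bibitem[Ng et~al.(2001)]{NJW}
A.~Y. Ng, M.~I. Jordan and Y.~Weiss.
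On spectral clustering: Analysis and an algorithm.
In \emph{Advances in Neural Information Processing Systems 14}, 2001.

\bibitem[Stewart and Sun(1990)]{SS}
G.~W. Stewart and J.-G. Sun.
\emph{Matrix Perturbation Theory}.
Academic Press, 1990.

\bibitem[Wang et~al.(2014)]{WSL14}
X.~Wang, K.~Slavakis and G.~Lerman.
Riemannian multi-manifold modeling.
arXiv:1410.0095, 2014.

\bibitem[Wang et~al.(2015)]{WSL15}
X.~Wang, K.~Slavakis and G.~Lerman.
Multi-manifold modeling in non-Euclidean spaces.
In \emph{Proceedings of AISTATS}, PMLR 38:1023--1032, 2015.

\end{thebibliography}

\end{document}
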